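# Fading Attention Bounds the Amplification of Rating Noise under Arbitrarily Strong Contrast Effects

Claude

*Autonomous unpublished manuscript*

**Abstract**—In the assimilate-contrast model of online ratings, contrast is a negative feedback and rating recency is a delay. We ask whether together they can make ratings oscillate. We assume that users read a common weighted average of past ratings, and that their mean response is continuously differentiable with slope below one. The slope may be arbitrarily negative. We call the weights *fading* if the weight of each rating decreases to zero after it is posted. For all fading weights that eventually give the newest rating a small enough share, and for every rating sequence, we show that the asymptotic distance from equilibrium is within constant factors of the averaged rating noise. The constants do not depend on the weights. If the slope at an interior equilibrium is $-A<0$, the worst amplification of small noise is of exact order $1+A$. For deterministic fading weights and random ratings with full support, the average converges almost surely if and only if the same weights average fair coin flips to zero. We apply these results to recency rules and fake ratings. Fading cannot be dropped: under strong contrast, refreshing the displayed average in geometrically growing batches prevents convergence.

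**Index Terms**—Online rating system, assimilate-contrast effects, rating recency, stability, convex order

## 1 Introduction

Online ratings are produced in a loop. A user reads earlier ratings, forms an expectation, and leaves a rating that depends on the gap between expectation and experience. Zhang *et al.* [2] found that a small gap pulls the rating toward the expectation (assimilation), while a large gap pushes it away (contrast). Xie *et al.* [1] added rating recency to this model. They proved that cumulative averages converge under a contraction condition, and that users who read the latest $n$ ratings generate an ergodic Markov chain.

These results do not describe what happens when strong contrast meets recency. Strong contrast violates contraction, and an ergodic chain may swing between high and low ratings forever. Such swings are plausible, because delayed negative feedback is a standard source of oscillation. We therefore ask: *(1) Can contrast and recency together sustain oscillations? (2) How much can they amplify noise or manipulation?*

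There are two challenges. *How to handle general weights?* A recency rule may involve many time scales, so there need not be a limiting differential equation. *How to stop small errors from accumulating?* The noiseless dynamics has a decreasing energy, but noise can inject energy at every step. We meet the first challenge by working with the distribution of values held in memory, and the second with a barrier in the convex order.

Our contributions follow. Each assumes common weights and a continuously differentiable mean response with slope below one.

- For fading weights with a small newest share, we bound the asymptotic deviation from equilibrium above and below by multiples of the averaged noise, uniformly over weights and rating sequences. Under contrast at an interior equilibrium, we find the order of the worst amplification.
- For deterministic fading weights and full-support ratings, we give a necessary and sufficient condition for almost sure convergence. For nonincreasing recency weights, it says that the latest $\log k$ of $k$ ratings must receive a vanishing share of attention.
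- For full-support ratings and finite windows with sufficiently spread nonincreasing weights, we determine the order of the long-run mean squared deviation. For weights that meet the convergence condition, we bound the damage from adaptive fake ratings.
- We show that geometric batch refreshing, which is not fading, prevents convergence under strong enough contrast.

Section 2 sets up the model and Section 3 states the main results. Sections 4 and 5 apply them. Section 6 treats stale displays, Section 7 discusses related work, and Section 8 concludes. Proofs are in the appendices.

## 2 Online Rating Model

### 2.1 Modeling the Response

Fix one item with ratings $R_1,R_2,\ldots\in\{1,\ldots,M\}$, where $M\ge2$. After $k$ ratings, the initial opinion of the next user is
$$\Gamma_k=\sum_{j=1}^k w_{k,j}R_j,\qquad w_{k,j}\ge0,\qquad \sum_{j=1}^k w_{k,j}=1 .$$
In [1], a user $u$ with intrinsic rating $r_u$ gives the expected rating $r_u+s_{u,k}\Theta(\Gamma_k-r_u)$. Here $\Theta$ is the assimilate-contrast function, and the strength $s_{u,k}\in[0,1]$ tends to a limit $s_u$. Averaging over the independently arriving users gives the *mean response*
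$$f(x)=\mathbb E_u\big[r_u+s_u\Theta(x-r_u)\big].$$

**Assumption 1.** *The map $f:[1,M]\to[1,M]$ is continuously differentiable and $f'<1$.*

Fix $a\in[0,1)$ and $L\ge1$ with $-L\le f'\le a$. Then $f$ has a unique fixed point $x^*$, and
$$|x-x^*|\le |x-f(x)|/(1-a). \tag{1}$$

**Remark:** Assumption 1 holds if $\Theta$ is continuously differentiable, $\Theta'\le1$ and $\mathbb E_u s_u<1$. It puts no limit on contrast. For example, let $M=5$ and $s_u=1/2$, and split the users equally between $r_u=2$ and $r_u=4$. Take an odd $\Theta$ with $|\Theta|\le1$, $\Theta'\le1$, $\Theta(d)=d$ near $0$, and $\Theta'(1)=-2A$. Then $x^*=3$ and $f'(x^*)=-A$, where $A>0$ is arbitrary.

Let $\mathcal F_k$ be generated by the first $k$ ratings. Our probabilistic results use the following assumptions.

**Assumption 2.** *$\mathbb E[R_{k+1}\mid\mathcal F_k]-f(\Gamma_k)\to0$ almost surely.*

**Assumption 3 (full support).** *There is $p_0>0$ such that $\mathbb P[R_{k+1}=m\mid\mathcal F_k]\ge p_0$ for all $k$ and $m$.*

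Assumption 2 follows from $s_{u,k}\to s_u$ by dominated convergence.

### 2.2 Modeling Attention

**Definition 1.** *The weights are **fading** if, for every $j$, the sequence $(w_{k,j})_{k\ge j}$ is nonincreasing and tends to zero.*

The cumulative rules $w_{k,j}=\alpha_j/\sum_{l\le k}\alpha_l$ of [1] are fading when $\sum_j\alpha_j=\infty$. So are the order-based recency rules
$$w_{k,j}=\eta_{k+1-j}/S_k,\qquad S_k=\eta_1+\cdots+\eta_k, \tag{2}$$
whenever $\eta_1>0$ and $\eta_1\ge\eta_2\ge\cdots\ge0$. A window of length $n$ is the case where $\eta_l=0$ for $l>n$. Definition 1 imposes no order between the weights of different ratings.

Put $y_1=x^*$ and $y_{k+1}=f(\Gamma_k)$. Split $\Gamma_k=x_k+e_k$, where
$$x_k=\sum_{j\le k}w_{k,j}y_j,\qquad e_k=\sum_{j\le k}w_{k,j}(R_j-y_j).$$
We call $e_k$ the *averaged noise* and write $\bar e=\limsup_k|e_k|$.

## 3 Theoretical Analysis

### 3.1 Arbitrary Rating Sequences

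The first two theorems are deterministic, so the weights and the ratings may be chosen by an adversary. We require the newest rating to have a small share:
$$\limsup_k w_{k,k}<\frac1{17L^2}. \tag{3}$$

**Theorem 1.** *Under Assumption 1, there is a constant $C$, depending only on $f$ and $M$, such that for all fading weights satisfying (3) and all rating sequences,*
$$\frac{\bar e}{1+L}\le\limsup_k|\Gamma_k-x^*|\le C\,\bar e .$$

**Remark:** Theorem 1 answers question (1). The loop sustains no oscillation of its own: the opinion converges to $x^*$ exactly when the averaged noise vanishes. The limit does not depend on the weights, although it may differ from the intrinsic quality.

Our constant $C$ is very large, but for small noise we can find the right order. Define the *amplification factor*
$$\mathcal A=\limsup_{\varepsilon\downarrow0}\ \frac1\varepsilon\,\sup\Big\{\limsup_k|\Gamma_k-x^*|\ :\ \bar e\le\varepsilon\Big\},$$
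where the supremum is over all fading weights satisfying (3) and all rating sequences.

**Theorem 2.** *Suppose Assumption 1 holds, $1<x^*<M$, and $f'(x^*)=-A<0$. Then*
$$\max\{1,A/5\}\le\mathcal A\le4A+5 .$$
*The lower bound is achieved by equally weighted windows.*

**Remark:** To first order, a constant averaged noise $\varepsilon$ shifts the opinion by only $\varepsilon/(1+A)$. Strong contrast thus damps a steady disturbance, but amplifies a well-timed one by a factor of order $A$. The plain average of the latest $n$ ratings resonates, and no fading rule satisfying (3) is worse by more than a constant factor.

### 3.2 Random Ratings

Let $\sigma_1,\sigma_2,\ldots$ be independent fair signs. Deterministic weights *pass the coin test* if $\sum_jw_{k,j}\sigma_j\to0$ almost surely.

**Theorem 3.** *Suppose Assumptions 1 and 2 hold, and the weights are deterministic and fading.*

1. *If the weights pass the coin test, then $\Gamma_k\to x^*$ and $k^{-1}\sum_{j\le k}R_j\to x^*$ almost surely.*
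2. *If Assumption 3 also holds and $\Gamma_k$ converges almost surely, then the weights pass the coin test.*

**Remark:** Under these assumptions, the convergence of a rule does not depend on the user population. An operator can check it without estimating $\Theta$.

## 4 Application I: Recency Rules

We first make the coin test explicit. Logarithms are natural.

**Corollary 1.** *Under Assumptions 1–3 and the rule (2) with nonincreasing $\eta$, the opinion $\Gamma_k$ converges almost surely if and only if*
$$S_{\lceil\log k\rceil}/S_k\to0 .$$
*In that case its limit is $x^*$.*

**Remark:** Consider the three weight families of [1] with an unlimited window. Logarithmic weights converge. Polynomial weights $\eta_l=l^{-\zeta}$ with $\zeta\ge0$ converge exactly when $\zeta\le1$. Exponentially decaying weights do not converge.

A finite window fails the coin test, so the relevant question is the size of the fluctuations.

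**Theorem 4.** *Under Assumptions 1–3, there are $c_0,c,C'>0$, depending only on $f$, $M$ and $p_0$, with the following property. Use a window of length $n\ge2$ with $\eta_1\ge\cdots\ge\eta_n\ge0$ and $\sum_l\eta_l=1$. Put $\nu^2=\sum_l\eta_l^2$. If $\nu^2\log n\le c_0$, then almost surely*
$$c\nu^2\le\liminf_T\frac1T\sum_{k\le T}(\Gamma_k-x^*)^2\le\limsup_T\frac1T\sum_{k\le T}(\Gamma_k-x^*)^2\le C'\nu^2 .$$

**Remark:** The limit in [1] is described by a linear system with $M^n$ unknowns. Theorem 4 locates the opinion without solving it. The mean squared deviation has the same order as for independent ratings, which is $1/n$ for a long equally weighted window.

## 5 Application II: Fake Ratings

Suppose that before each arrival, an adversary who knows the history may post the next rating itself. The other ratings obey Assumption 2, with the adversary's decisions included in the history.

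**Corollary 2.** *Suppose Assumption 1 holds, and the weights are deterministic, fading, and pass the coin test. If $\limsup_k\sum_{j\text{ fake}}w_{k,j}\le\phi$, then almost surely $\limsup_k|\Gamma_k-x^*|\le CM\phi$, with $C$ as in Theorem 1.*

**Remark:** The bound includes all later reactions of honest users to the fake ratings.

## 6 Extensions

We now drop fading. Fix $\tau>0$, and let $k_0=1$ and $k_{i+1}=\lceil(1+\tau)k_i\rceil$. For $k_i\le k<k_{i+1}$, let $\Gamma_k$ be the plain average of the first $k_i$ ratings. These weights pass the coin test. They are not fading, because a new rating has weight zero until the next refresh.

**Theorem 5.** *Use this rule under Assumptions 1 and 3. Suppose the conditional law of $R_{k+1}$ depends only on $\Gamma_k$ and has mean $f(\Gamma_k)$. If $f'(x^*)<-1-2/\tau$, then almost surely $k^{-1}\sum_{j\le k}R_j$ does not converge.*

**Remark:** By the example in Section 2.1, every $\tau>0$ fails for some population. The same population converges when the average is refreshed after each rating.

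## 7 Related Work

The model comes from [1], [2]. For cumulative averages, convergence without contraction is classical in urn theory [3]. Kontalexi *et al.* [4] recently compared the mean and the median of all past responses. Neither covers weights that depend on a rating's age.

The closest probabilistic work concerns linear responses. Wang and Yang [5] study elephant random walks with general sampling weights. Their Theorem 2.1 gives almost sure convergence under absolute contraction and a variance condition. They also show that negative reinforcement stays diffusive when the limiting sampling density favors recent steps. Feng *et al.* [6] describe the damped ringing of an equally weighted window at slope $-1$. In both works the slope has absolute value at most one. Our response is nonlinear, its slope may be arbitrarily negative, and our weights need no scaling limit.

The closest deterministic work concerns Volterra equations. Londen [7] used energy methods to obtain convergence for nonincreasing convolution kernels. The energy in Appendix A is a discrete relative of his, and is also the potential used for aggregative games in [8]. The bounds of Levin [9] and Engler [10] involve the total variation of the forcing, which is typically infinite for rating noise. Gripenberg [11] showed that a nonincreasing kernel need not have an integrable resolvent. For normalized weights, Theorem 1 gives a bound by the amplitude of the forcing alone, uniformly over fading kernels and without convolution structure. We know of no earlier bound of this kind.

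Some other tools are borrowed. Comparing mass-moving processes in the convex order is an idea used in [12]. The scale $\log k$ is that of the Erdős–Rényi law [13]. The proof of Theorem 5 follows the usual argument for escape from an unstable point [14].

## 8 Conclusion

For a smooth response with slope below one and fading weights with a small newest share, contrast amplifies noise by a bounded factor and sustains no oscillation of its own. A stale display can destroy this stability.

The results are theoretical, and the constants in Theorems 1 and 4 are too large for numerical use. We do not treat slopes of one or more, users with different weights, the level-dependent weights $\beta_m$ of [1], or time-stamp rules that are not fading.

## References

[1] H. Xie, M. Zhong, X. Shi, X. Zhang, J. Zhong, and M. Shang, "Probabilistic modeling of assimilate-contrast effects in online rating systems," *IEEE Trans. Knowl. Data Eng.*, DOI 10.1109/TKDE.2023.3292352.

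[2] X. Zhang, H. Xie, J. Zhao, and J. C. S. Lui, "Understanding assimilation-contrast effects in online rating systems: modelling, debiasing, and applications," *ACM Trans. Inf. Syst.*, vol. 38, 2019.

[3] B. M. Hill, D. Lane, and W. Sudderth, "A strong law for some generalized urn processes," *Ann. Probab.*, vol. 8, 1980.

[4] M. Kontalexi, A. Gelastopoulos, and P. P. Analytis, "Social influence and collective wisdom in sequential estimation," arXiv:2612.17048.

[5] S. Wang and G. Yang, "Sampling densities and functional limits for elephant random walks," arXiv:2612.41078.

[6] H.-Y. Feng, Y.-C. Li, S.-C. Wang, and W.-J. Ma, "Delay kinetics of the Ehrenfest urn with first-in-first-out memory," arXiv:2612.02963.

[7] S.-O. Londen, "On a nonlinear Volterra integral equation," *J. Differential Equations*, vol. 14, 1973.

[8] P. Dubey, O. Haimanko, and A. Zapechelnyuk, "Strategic complements and substitutes, and potential games," *Games Econ. Behav.*, vol. 54, 2006.

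[9] J. J. Levin, "A bound on the solutions of a Volterra equation," *Arch. Rational Mech. Anal.*, vol. 52, 1973.

[10] H. Engler, "On nonlinear scalar Volterra integral equations. I," *Trans. Amer. Math. Soc.*, vol. 291, 1985.

[11] G. Gripenberg, "A Volterra equation with nonintegrable resolvent," *Proc. Amer. Math. Soc.*, vol. 73, 1979.

[12] M. Paterson, Y. Peres, M. Thorup, P. Winkler, and U. Zwick, "Maximum overhang," *Amer. Math. Monthly*, vol. 116, 2009.

[13] P. Erdős and A. Rényi, "On a new law of large numbers," *J. Analyse Math.*, vol. 23, 1970.

[14] R. Pemantle, "Nonconvergence to unstable points in urn models and stochastic approximations," *Ann. Probab.*, vol. 18, 1990.

## Appendix A: Two Lemmas

Put $G=\max\{12,1/(1-a)\}$ and $w_*=1/(17L^2)$.

We represent memory by *slots* $v\in[0,1)$. Construct labels $J_k(v)\in\{1,\ldots,k\}$ such that $\{J_k=j\}$ has measure $w_{k,j}$, as follows. Start with $J_1\equiv1$. To pass from $k$ to $k+1$, take from each set $\{J_k=j\}$ a piece of measure $w_{k,j}-w_{k+1,j}\ge0$ and relabel it $k+1$.

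With $Y_k=y_{J_k}$ we have $x_k=\int Y_k$. Moreover, $Y_{k+1}$ arises from $Y_k$ by writing the value $y_{k+1}$ on a set of measure $w_{k+1,k+1}$.

The first lemma treats a linear response on any subset of the slots.

**Lemma 1.** *Let $\lambda\in[-L,a]$ and $r>0$. Let $Z_0,Z_1,\ldots$ be simple functions on a measurable set $\Omega\subseteq[0,1)$, and put $z_k=\int_\Omega Z_k$. Suppose $|Z_0|\le r$, and $Z_{k+1}$ arises from $Z_k$ by writing a value $v_k$ on a set of measure at most $w_*$, where $|v_k-\lambda z_k|\le r$. Then $|z_k|\le Gr$ for all $k$. If $\lambda=-A<0$, then also $|z_k|\le4r(1+1/A)$.*

*Proof.* If $-1/2\le\lambda\le a$, induction gives $|Z_k|\le r/(1-|\lambda|)\le Gr$. It remains to prove the last assertion, which implies the first when $A\ge1/2$.

Put $g_k=-Az_k$. Let $\mu_k$ be the image of Lebesgue measure on $\Omega$ under $Z_k$, plus an atom of mass $1/A$ at $g_k$. Every $\mu_k$ has mass $|\Omega|+1/A$ and first moment zero.

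Let $H=4r(A|\Omega|+1)$, and let $\bar\mu$ be the uniform measure of the same mass on $[-H,H]$. Its density is $\rho=1/(8Ar)$. Define
$$T_k(\theta)=\int(u-\theta)_+\,d\mu_k(u),\qquad b(\theta)=\int(u-\theta)_+\,d\bar\mu(u).$$
We prove by induction that $T_k\le b$ on $\mathbb R$. Evaluating this inequality at $\pm H$ shows that $\mu_k$ is supported in $[-H,H]$. In particular $|z_k|\le H/A\le4r(1+1/A)$, as required.

*Base case.* The measure $\mu_0$ is centered and supported in $[-H/2,H/2]$. Hence its integral of a convex function is at most the integral against two equal masses at $\pm H/2$. By Jensen's inequality on each half of $[-H,H]$, the latter is at most the integral against $\bar\mu$.

*Induction step.* Suppose $T_k\le b$. Then $|Z_k|\le H$ almost everywhere and $|v_k|\le H+r$, so
$$|g_{k+1}-g_k|\le Aw_*(2H+r)\le A(8A+9)w_*r\le r .$$
The smallest closed interval $\mathcal J$ containing $v_k$, $g_k$ and $g_{k+1}$ therefore has length at most $2r$.

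If $\theta\ge\max\mathcal J$, these three points contribute nothing to the integrals, so $T_{k+1}(\theta)\le T_k(\theta)$. If $\theta\le\min\mathcal J$, the same argument applies to $\int(\theta-u)_+\,d\mu_k$, which differs from $T_k(\theta)$ by a quantity independent of $k$. Thus $T_{k+1}\le b$ outside $\mathcal J$.

Now let $\theta\in\mathcal J$. The points $\theta\pm4r$ lie outside $\mathcal J$, and $|\theta-g_{k+1}|\le2r$. The function $T_{k+1}$ is a convex function plus $(g_{k+1}-\theta)_+/A$. Hence
$$T_{k+1}(\theta)\le\frac{T_{k+1}(\theta-4r)+T_{k+1}(\theta+4r)}2-\frac{4r-|\theta-g_{k+1}|}{2A}\le b(\theta)+8\rho r^2-\frac rA=b(\theta),$$
where we used $b''\le\rho$. ∎

The second lemma shows that every sufficiently large movement of $x_k$ costs energy.

**Lemma 2.** *Let $f$ be continuously differentiable on a compact interval $I$, with $-L\le f'\le a$ and a fixed point $x^*\in I$. There are $\varepsilon_0,C_1,C_2>0$, depending only on $f$ and $I$, with the following property.*

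*Let $0<\varepsilon\le\varepsilon_0$. Let the weights be fading, let $y_j\in I$ be arbitrary, and put $x_k=\sum_jw_{k,j}y_j$. Let $\mathcal T$ be an interval of integers on which*
$$w_{k+1,k+1}\le w_*,\qquad|y_{k+1}-f(x_k)|\le\varepsilon .$$
*Then $\mathcal T$ splits into at most $1+C_2/\varepsilon^2$ intervals, called blocks, such that the following holds. If a block starts at $s$ and contains a time $k$ with $\sum_{j\le s}w_{k,j}\le\varepsilon$, then $|x_l-x^*|\le C_1\varepsilon$ for every $l$ in the block.*

*In particular, if $\mathcal T$ is infinite, then $\limsup_k|x_k-x^*|\le C_1\varepsilon$.*

*Proof.* Set
$$\Lambda=900GL^3,\qquad N=\lceil(128GL^2)^2\rceil,\qquad C_0=8G\Lambda^{2N}.$$
Choose $\varepsilon_0$ so that $|f'(x)-f'(x')|\le1/(8G)$ whenever $|x-x'|\le C_0\varepsilon_0$.

*Step 1: choosing a block.* Let a block start at $s$. Put $p=f(x_s)$ and $\lambda=f'(x_s)$. For the $N$ values $\delta=8G\varepsilon\Lambda^{2i}$ with $0\le i<N$, the sets
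$$\mathcal P_\delta=\{\delta/\Lambda<|Y_s-p|\le\Lambda\delta\}$$
are disjoint. Choose one such $\delta$ with $|\mathcal P_\delta|\le1/N$. Note that $8G\varepsilon\le\delta\le C_0\varepsilon$.

Let $t$ be the first time after $s$ with $|x_t-x_s|\ge\delta$, or $t=\infty$ if there is none. The block is $[s,t)\cap\mathcal T$. If $t\in\mathcal T$, we call the block *complete* and start the next one at $t$. For every $k$ in the block,
$$|y_{k+1}-p|\le L\delta+\varepsilon\le2L\delta. \tag{4}$$

*Step 2: a complete block overwrites distant values.* Let $\mathcal V=\{J_t>s\}$ be the set of overwritten slots, and put
$$Q=\int_{\mathcal V}(Y_s-p)^2 .$$
We claim that $Q>28L^2\delta^2$. Suppose not.

Let $\Omega=\{|Y_s-p|\le\delta/\Lambda\}$ and $d_k=\int_{\Omega^c}(Y_k-Y_s)$ for $s\le k\le t$. The integrand vanishes outside $\mathcal V$. On $\mathcal V$, by (4), it is at most $|Y_s-p|+2L\delta$ in absolute value. Where $|Y_s-p|>\Lambda\delta$, this is at most $2(Y_s-p)^2/(\Lambda\delta)$. Using Cauchy–Schwarz on $\mathcal P_\delta$, we obtain
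$$|d_k|\le\sqrt{Q/N}+\frac{2L\delta}N+\frac{2Q}{\Lambda\delta}\le\frac{8L\delta}{\sqrt N}+\frac{56L^2\delta}\Lambda\le\frac{\delta}{8GL}.$$

On $\Omega$, put $Z_k=Y_k-p$ and $z_k=\int_\Omega Z_k$. Let $r=\delta/(2G)$. Then
$$x_k-x_s=z_k-z_s+d_k,\qquad|Z_s|\le\frac r{4L},\qquad|z_s|\le\frac r{4L},\qquad|d_k|\le\frac r{4L}.$$
For $s\le k<t$, the newly written value $y_{k+1}-p$ satisfies
$$|y_{k+1}-p-\lambda z_k|\le\varepsilon+|f(x_k)-p-\lambda(x_k-x_s)|+L|z_s|+L|d_k|\le r,$$
because each of the four terms is at most $r/4$. Lemma 1 gives $|z_t|\le Gr=\delta/2$. Hence $|x_t-x_s|\le\delta/2+r/(2L)<\delta$, a contradiction.

*Step 3: a complete block loses energy.* Let $F'=f$, and define
$$W_k=\tfrac12\int Y_k^2-F(x_k).$$
Expanding around $p$ and using (4),
$$\begin{aligned}W_t-W_s&=\tfrac12\int\big[(Y_t-p)^2-(Y_s-p)^2\big]-\int_{x_s}^{x_t}(f(x)-p)\,dx\\&\le2L^2\delta^2-\frac Q2+\frac L2(x_t-x_s)^2 .\end{aligned}$$

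The last step of the block overwrites a subset of $\mathcal V$ of measure at most $w_*$. Each slot there previously held either $Y_s$ or a value within $2L\delta$ of $p$. Thus
$$|x_t-x_{t-1}|\le4L\delta w_*+\sqrt{w_*Q},\qquad\text{so}\qquad|x_t-x_s|\le2\delta+\sqrt{w_*Q}.$$
It follows that $\frac L2(x_t-x_s)^2\le4L^2\delta^2+Q/4$. By Step 2,
$$W_t-W_s\le6L^2\delta^2-Q/4\le-\varepsilon^2 .$$
All possible values of $W_k$ lie in an interval whose length $C_2$ depends only on $f$ and $I$. So there are at most $C_2/\varepsilon^2$ complete blocks.

*Step 4: long blocks are near equilibrium.* Suppose $k$ is in the block and $\sum_{j\le s}w_{k,j}\le\varepsilon$. Every $y_j$ is within $(1+L)|I|$ of $p$, so (4) gives
$$|x_k-p|\le2L\delta+(1+L)|I|\varepsilon .$$
Since $|x_k-x_s|<\delta\le C_0\varepsilon$, the quantity $|x_s-f(x_s)|$ is at most a constant times $\varepsilon$. By (1), so is $|x_s-x^*|$, and hence so is $|x_l-x^*|$ throughout the block.

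If $\mathcal T$ is infinite, its last block is infinite. That block contains such a time $k$ because the weights are fading. ∎

## Appendix B: Proofs of Theorems 1 and 2

**Proof of Theorem 1.** We have $|y_{k+1}-f(x_k)|\le L|e_k|$.

If $L\bar e<\varepsilon_0$, apply Lemma 2 from a large time on, with any $\varepsilon\in(L\bar e,\varepsilon_0]$. Letting $\varepsilon\downarrow L\bar e$ gives
$$\limsup_k|\Gamma_k-x^*|\le(1+C_1L)\bar e .$$
If $L\bar e\ge\varepsilon_0$, use $|\Gamma_k-x^*|\le M\le ML\bar e/\varepsilon_0$.

For the lower bound, fading gives
$$\limsup_k|x_k-x^*|\le\limsup_j|y_j-x^*|\le L\limsup_k|\Gamma_k-x^*|,$$
and $e_k=\Gamma_k-x_k$. ∎

**Proof of Theorem 2.** *Upper bound.* Suppose $\bar e\le\varepsilon$. By Theorem 1 and the differentiability of $f$, there is a time $s$ such that for $k\ge s$ we have $w_{k+1,k+1}\le w_*$ and
$$y_{k+1}-x^*=-A(x_k-x^*)+u_k,\qquad|u_k|\le r=A\varepsilon+o(\varepsilon).$$
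The term $o(\varepsilon)$ is uniform over weights and ratings.

Define $y'_j=0$ for $j\le s$, and $y'_{k+1}=-Az_k+u_k$ for $k\ge s$, where $z_k=\sum_jw_{k,j}y'_j$. Lemma 1 gives $|z_k|\le4r(1+1/A)$.

The sequence $y''_j=y_j-x^*-y'_j$ is bounded and satisfies $y''_{k+1}=-A\sum_jw_{k,j}y''_j$ for $k\ge s$. Apply Lemma 2 to the map $x\mapsto-Ax$, with arbitrarily small tolerance. It gives $\sum_jw_{k,j}y''_j\to0$. Therefore
$$\limsup_k|\Gamma_k-x^*|\le\varepsilon+4r(1+1/A)=(4A+5)\varepsilon+o(\varepsilon).$$

*Lower bound.* Fix $\omega>0$ such that $K=(1-e^{-i\omega})/(i\omega)$ is nonzero. Use an equally weighted window of length $n$. For small $h>0$, put $\rho_j=x^*+h\cos(\omega j/n)\in[1,M]$ and
$$R_k=\Big\lfloor\sum_{j\le k}\rho_j\Big\rfloor-\Big\lfloor\sum_{j<k}\rho_j\Big\rfloor\in\{1,\ldots,M\}.$$
Uniformly in $k>2n$,
$$\Gamma_k-x^*=h\operatorname{Re}\big(Ke^{i\omega k/n}\big)+O(1/n).$$
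Linearizing $f$ and averaging once more gives
$$e_k=h\operatorname{Re}\big(K(1+AK)e^{i\omega k/n}\big)+o(h)+O(1/n).$$
Let $n\to\infty$ and then $h\to0$. This shows that $\mathcal A\ge1/|1+AK|$ whenever $1+AK\ne0$. Taking $\omega$ large gives $\mathcal A\ge1$.

If $A>5$, choose $\psi\in(0,\pi)$ with $2A\sin(\psi/2)=2\pi-\psi$, and take $\omega=2\pi-\psi$. Then $AK=-e^{i\psi/2}$, so
$$0<|1+AK|=\frac{\sin(\psi/2)}{\cos(\psi/4)}\le\frac{\sqrt2\,\pi}A<\frac5A. \qquad∎$$

## Appendix C: Proofs of Theorem 3 and the Corollaries

Write $D_j=R_j-\mathbb E[R_j\mid\mathcal F_{j-1}]$ and $e'_k=\sum_jw_{k,j}D_j$. Then $|D_j|\le M$. By Assumption 2 and fading, $e_k-e'_k\to0$ almost surely.

**Proof of Theorem 3.** (1) By bounded convergence, the coin test implies $\sum_jw_{k,j}^2\to0$. So (3) holds.

Take uniform variables $U_j$ on $[0,1]$, independent of each other and of the ratings. Set $\sigma_j=1$ if $U_j\le(1+D_j/M)/2$, and $\sigma_j=-1$ otherwise. Since the $D_j$ are martingale differences, the $\sigma_j$ are independent fair signs. Also $\mathbb E[\sigma_j\mid\mathcal F_\infty]=D_j/M$. By Jensen's inequality,
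$$\mathbb E\sup_{k\ge l}|e'_k|\le M\,\mathbb E\sup_{k\ge l}\Big|\sum_jw_{k,j}\sigma_j\Big|\longrightarrow0\qquad(l\to\infty).$$
Hence $\bar e=0$ almost surely, and Theorem 1 gives $\Gamma_k\to x^*$. The claim about the plain average follows from the martingale strong law and $f(\Gamma_k)\to x^*$.

(2) If $\Gamma_k$ converges almost surely, then so do $y_k$, $x_k$, $e_k$ and $e'_k$.

By Assumption 3, we can generate the ratings as follows, using fresh randomness at each step. Draw a fair sign $\sigma_j$. Independently, with probability $2p_0$, set $R_j=(3+\sigma_j)/2$. Otherwise draw $R_j$ from the residual conditional law, without using $\sigma_j$.

Given the past and $\sigma_j$, the mean of $D_j$ is $p_0\sigma_j$. Later signs are independent of everything up to time $j$. Therefore
$$\mathbb E[e'_k\mid\sigma_1,\sigma_2,\ldots]=p_0\sum_jw_{k,j}\sigma_j .$$
By conditional dominated convergence, the right side converges almost surely. Its limit is a tail variable because $w_{k,j}\to0$. So the limit is constant, and by symmetry it is zero. ∎

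**Proof of Corollary 1.** Put $m=\lceil\log k\rceil$ and $\theta_k=S_m/S_k$. By Theorem 3, it suffices to show that the coin test is equivalent to $\theta_k\to0$.

Suppose $\theta_k\to0$. The latest $m$ signs contribute at most $\theta_k$ in absolute value. The squares of the other weights sum to at most $\eta_m/S_k\le\theta_k/m$. By Hoeffding's inequality, their contribution exceeds $t$ in absolute value with probability at most $2k^{-t^2/(2\theta_k)}$. The Borel–Cantelli lemma gives the coin test.

Conversely, suppose $\theta_k\ge c>0$ along a subsequence. Fit as many disjoint intervals of length $m$ into $(k/2,k]$ as possible. Since $2^{-m}k/m\to\infty$, with probability tending to one some interval contains only plus signs. Let $k'$ be the end of the last such interval.

At time $k'$, this interval contributes $S_m/S_{k'}\ge c$. Given $k'$, the earlier signs are still independent and fair, so their contribution is nonnegative with probability at least $1/2$. Thus, with probability at least $1/2-o(1)$, the weighted sum is at least $c$ at some time after $k/2$. The coin test fails. ∎

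**Proof of Corollary 2.** Replace $D_j$ by zero when rating $j$ is fake. The resulting sequence is again a bounded martingale difference sequence, so its weighted average vanishes by the proof of Theorem 3(1). The fake ratings contribute at most $M\phi$ to $\bar e$. Apply Theorem 1. ∎

## Appendix D: Proof of Theorem 4

Put $\gamma_k=\Gamma_k-x^*$. For a bounded sequence $X$, write $\|X\|^2=\limsup_TT^{-1}\sum_{k\le T}X_k^2$. We take $c_0$ small enough that $\eta_1\le\nu<w_*$.

If $X_k$ is uniformly bounded and $\mathcal F_k$-measurable, the averages of $X_k-\mathbb E[X_k\mid\mathcal F_{k-n}]$ vanish almost surely. This is the martingale strong law on each residue class modulo $n$.

Each $D_j$ has conditional variance in $[p_0/2,M^2]$. Hence all limit points of $T^{-1}\sum_{k\le T}e_k^2$ lie in $[p_0\nu^2/2,M^2\nu^2]$.

*Lower bound.* For $k>n$,
$$|e_k|\le|\gamma_k|+L\sum_l\eta_l|\gamma_{k-l}| .$$
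Minkowski's inequality gives the lower bound with $c=p_0/(2(1+L)^2)$.

*Localization.* Let $\lambda=f'(x^*)$ and $q(x)=f(x)-x^*-\lambda(x-x^*)$, so that $|q|\le2LM$. Choose $\delta_1>0$ such that
$$|q(x)|\le|x-x^*|/(2G)\qquad\text{whenever }|x-x^*|\le\delta_1 .$$
Fix $\varepsilon\le\varepsilon_0$ with $(C_1+1)\varepsilon\le\delta_1$, and call $k$ *bad* if $L|e_k|>\varepsilon$. If $c_0\le\varepsilon^2/(16L^2M^2)$, Azuma's inequality gives
$$\mathbb P\big[L|e'_k|>\varepsilon/2\ \big|\ \mathcal F_{k-n}\big]\le2\exp\Big(-\frac{\varepsilon^2}{8L^2M^2\nu^2}\Big)\le2n^{-2}.$$
So the bad times have upper density at most $2n^{-2}$.

After time $n$, Lemma 2 divides each stretch without bad times into at most $B=1+C_2/\varepsilon^2$ blocks. On every block with more than $n$ elements, it gives $|\gamma_k|\le\delta_1$. Since $\nu^2\ge1/n$, the times with $|\gamma_k|>\delta_1$ have upper density at most $2n^{-2}(1+Bn)\le4B\nu^2$. Consequently,
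$$\|q(\Gamma)\|\le\frac{\|\gamma\|}{2G}+4LM\sqrt B\,\nu. \tag{5}$$

*Linearization.* Consider the time-invariant system
$$v_k=\lambda z_k+u_k,\qquad z_k=\sum_{l=1}^n\eta_lv_{k-l},\qquad v_k=0\ \text{ for }k<0 .$$
By Lemma 1, $\sup_k|z_k|\le G\sup_k|u_k|$ for every bounded input $u$. So $z$ is the convolution of $u$ with a sequence of $\ell^1$ norm at most $G$. Young's inequality gives $\|z\|\le G\|u\|$.

Take $v_k=y_{k+1}-x^*$ for $k\ge0$, and define $u_k=v_k-\lambda z_k$. For $k\ge n$ we have $z_k=x_k-x^*$ and $u_k=\lambda e_k+q(\Gamma_k)$. Therefore
$$\|\gamma\|\le(1+GL)\|e\|+G\|q(\Gamma)\| .$$
Substitute (5) and $\|e\|\le M\nu$, and move the term $\|\gamma\|/2$ to the left side. This proves the upper bound. ∎

## Appendix E: Proof of Theorem 5

If the plain average converges, then $\Gamma_k$ has the same limit. By the martingale strong law, this limit is almost surely a fixed point of $f$. So it suffices to show that $X_i=\Gamma_{k_i}-x^*$ almost surely does not tend to zero.

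Put $q_i=1-k_i/k_{i+1}$, which tends to $\tau/(1+\tau)$. Then
$$X_{i+1}=(1-q_i)X_i+q_i\big(f(x^*+X_i)-x^*\big)+\Delta_{i+1}.$$
Given $\mathcal F_{k_i}$, the variable $k_{i+1}\Delta_{i+1}$ is a sum of $k_{i+1}-k_i$ independent, identically distributed, centered terms. They are bounded by $M$ and have variance at least $p_0/2$.

The hypothesis on $f'(x^*)$ says that $\lim_i\big(1-q_i+q_if'(x^*)\big)<-1$. So there are $\kappa>1$ and $\delta>0$ such that, for all large $i$,
$$|X_i|\le\delta\quad\Longrightarrow\quad|X_{i+1}|\ge\kappa|X_i|-|\Delta_{i+1}|. \tag{6}$$

Since $k_i$ grows geometrically, there is a constant $H$ such that
$$\mathbb E\Big[\sum_{l\ge2}|\Delta_{i+l}|\ \Big|\ \mathcal F_{k_{i+1}}\Big]\le Hk_i^{-1/2}.$$
By the Berry–Esseen theorem, there is $c'>0$ such that, for all large $i$ and whatever the value of $X_i$,
$$\mathbb P\big[|X_{i+1}|>3Hk_i^{-1/2}\ \big|\ \mathcal F_{k_i}\big]\ge c'.$$
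By Markov's inequality, this event and the event $\sum_{l\ge2}|\Delta_{i+l}|\le2Hk_i^{-1/2}$ occur together with conditional probability at least $c'/2$. In that case, (6) gives $|X_{i+l}|\ge\kappa^{l-1}Hk_i^{-1/2}$ until the sequence leaves $[-\delta,\delta]$. So it does leave.

Let $E_N$ be the event that $|X_i|\le\delta$ for all $i\ge N$. We have shown that $\mathbb P[E_N\mid\mathcal F_{k_i}]\le1-c'/2$ for all large $i$. By Lévy's zero-one law, $\mathbb P[E_N]=0$ for every $N$. ∎
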